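\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{framed,cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{observation}{{\bf Observation}}
\newtheorem{defn}{{\bf Definition}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dem}{\operatorname{dem}}

\begin{document}

\title{One Schedule for All Flows: Rates and Deadlines Within Polylogarithmic Factors on Equal Two-Way Links With Local Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a multi-hop wireless schedule must know about its traffic to meet hard end-to-end deadlines. We consider fluid flows in a network of $n$ nodes with reliable two-way links of equal capacity. The conflict graph has bounded inductive independence, as it does under primary interference on any topology. Given only a feasible activation rate of at least $n^{-2}$ for each link, we construct one cyclic policy that competes with every policy having those rates. Any set of flows that one of them supports is also supported by ours, once flow rates are divided and deadlines are multiplied by factors polylogarithmic in $n$. Our policy chooses its own routes and may split a flow among several, but it routes each flow without reference to the others. It follows that a linear program describes the region of achievable rates and deadlines up to the same factors, and that a policy attaining them can be computed in expected polynomial time. Finally, we show that a single schedule must lose factors that grow with $n$, and that it can lose a polynomial factor if routes are prescribed or the conflict graph is arbitrary.
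\end{abstract}

\section{Introduction}

Control loops that run over a multi-hop wireless network need a bound on the delay of every packet, in addition to a guaranteed rate. If rates are the only concern, feasibility depends on nothing more than the fraction of time each link is active~\cite{te,hs}. The feasible region is then convex, and link scheduling can be designed separately from routing. We know of no comparable description for hard deadlines under interference.

Jones and Modiano~\cite{jm} identified the obstacle. Two schedules with the same activation rates can produce very different delays, because delay depends on the order of the activations. A solitary flow of small rate is best served by activating its links in sequence. With many flows, each asks for its own order, and the flows become coupled through the schedule even if their queues are isolated. For this case,~\cite{jm} gives a sufficient condition, which requires the maximum inter-scheduling times along a route to sum to at most the deadline, and a heuristic for satisfying it. Joint optimization of routes and schedules is left open.

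We show that control of routing removes this coupling, up to polylogarithmic factors, when links are two-way and of comparable capacity and interference is local. For each vector of activation rates there is one order that is nearly as good as all other orders, for all sets of flows at once.

Much of the work on wireless deadlines concerns the fraction of packets delivered on time, in single-hop networks~\cite{hbk}, in multi-hop networks without interference~\cite{sk}, and under interference~\cite{tg}. For guarantees on every packet, Djukic and Valaee~\cite{dv} optimize the order of links in a frame by integer programming. Bounds on the inter-scheduling times of individual links under combinatorial constraints are studied in~\cite{cps}.

In packet routing, the optimal delivery time is governed by congestion plus route length~\cite{lmr}. This principle extends to periodic sessions~\cite{afhlz} and to geometric interference~\cite{kmps}. In those models a transmission carries one packet, so each packet can be given its own activations. Here a flow may need much longer than its deadline to fill one transmission. Many flows must then share each activation, and they must all reach the link in time for it.

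Ghaffari, Haeupler, and Zuzic~\cite{ghz}, following R\"acke~\cite{racke}, showed that routes of nearly optimal congestion and length can be chosen without knowing the demand. The low-step emulators of Haeupler et al.~\cite{emul} express such routes as concatenations of a few fixed paths. Both results treat link capacity as available whenever a packet needs it. They do not select activation times, which is difficult when a link may be active less than once per deadline.

The results closest in spirit to ours concern oblivious reconfigurable networks. Amir et al.~\cite{orn} determined the tradeoff between throughput and latency for a fixed sequence of permutations, and Baral et al.~\cite{baral} found one sequence that nearly attains the whole tradeoff. There any two nodes can be connected, and performance is measured on the worst demand. We allow any topology, and compare against the best schedule for each demand. When rates tend to zero and deadlines are equal, our problem under primary interference is essentially multicommodity multicast in the telephone model. For it, Nikzad and Ravi~\cite{nr} gave a $2^{\tilde O(\sqrt{\log n})}$ approximation, and Iglesias et al.~\cite{irrs} gave a polylogarithmic one on planar graphs.

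Let $n$ be the number of nodes, $\kappa$ the ratio of the largest link capacity to the smallest, and $\rho$ the inductive independence of the conflict graph, which is at most $2$ under primary interference. For fluid traffic on reliable two-way links, our contributions are the following.

\begin{itemize}
\item In Section~\ref{sec:feas}, we state the main theorem. From feasible activation rates of at least $n^{-2}$, and no other information about the traffic, we build a policy that matches every policy with those rates within a factor $O(\kappa\rho\log^9 n)$ in flow rates and $O(\rho\log^{16} n)$ in deadlines. The competing policy may be tailored to the flows and may change routes over time. We deduce that a linear program describes the feasible region within these factors. We also show that some loss is unavoidable, and that neither the freedom to route nor the restriction on interference can be dropped.
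\item In Section~\ref{sec:lines}, we prove the structural result behind the theorem. For each deadline there is a collection of paths, called lines, which creates little interference and carries every feasible demand with few transfers between lines.
\item In Section~\ref{sec:schedule}, we turn the lines into a conflict-free cyclic schedule, which completes the proof.
\end{itemize}

The exponents are large and do not match our lower bounds. The result concerns the structure of the feasible region, and we make no claim that it improves on heuristics in small networks.

\section{Preliminaries}

\subsection{System Model}

The network is a simple undirected graph $G=(V,E)$ with $n$ nodes and $m$ links. Time is slotted. An active link $e$ reliably carries up to $c_e$ units of traffic in a slot, in either direction, where $1/\kappa\le c_e\le 1$. In the terms of~\cite{jm}, a link stands for two opposite directed links with the same capacity and the same conflicts. The links active in a slot must form an independent set of a conflict graph on $E$. For a vector $v$ indexed by links and a set or path $A$, write $v(A)=\sum_{e\in A}v_e$.

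We are given an ordering of the links. Let $N(e)$ consist of $e$ and the earlier links that conflict with it. We assume that no independent set contains more than $\rho$ links of any $N(e)$, for an integer $\rho\le m$ called the \emph{inductive independence}. Any ordering gives $\rho=1$ under total interference, and $\rho=2$ under primary interference, where links conflict if they share a node. In the standard geometric interference models in the plane, $\rho$ is a constant~\cite{hkv}.

A flow $f_i\in\F$ has a source $s_i$, a destination $t_i\neq s_i$, a rate $\lambda_i>0$, and an integer deadline $\tau_i\ge1$. At the start of every slot, $\lambda_i$ units of its traffic arrive at $s_i$. Traffic is a fluid. It crosses at most one link per slot, and can wait at any node.

\subsection{Policy Structure}\label{sec:policy}

A policy selects the active links in each slot and the traffic that each of them carries. It \emph{supports} $\F$ if all traffic of each flow $f_i$ is delivered within $\tau_i$ slots, counting the slot of arrival. The policies of~\cite{jm}, which give each flow one route and a constant slice of each link on it, are a special case. The policy we construct lies outside that special case, since it splits flows and varies their slices periodically.

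\begin{framed}
\begin{defn}
A \emph{budget} is a vector $\mu$ with
\begin{equation}\label{eq:budget}
n^{-2}\le\mu_e\le1,\quad \mu(N(e))\le2\rho,\quad\forall\, e\in E.
\end{equation}
A policy \emph{respects} $\mu$ if its vector of activation frequencies over the first $T$ slots has a limit point, as $T\to\infty$, which is at most $\mu$.
\end{defn}
\end{framed}

Every policy respects some budget. Indeed, a limit point of its frequencies sums to at most $\rho$ on each $N(e)$, and raising the small entries to $n^{-2}$ adds less than $1$.

A policy is \emph{oblivious} if it has a fixed cyclic link schedule and splits arriving traffic among timed routes in fixed proportions. The proportions may depend only on the source, the destination, the deadline, and the arrival slot modulo the period. Let $\F^{\alpha,\beta}$ denote $\F$ with all rates divided by $\alpha\ge1$ and all deadlines multiplied by an integer $\beta\ge1$.

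\begin{framed}
\begin{defn}
An oblivious policy is \emph{$(\alpha,\beta)$-universal} for $\mu$ if it supports $\F^{\alpha,\beta}$ whenever some policy that respects $\mu$ supports $\F$.
\end{defn}
\end{framed}

An example shows what such a policy must compete with. Take sources $a_i$, relays $b_i$, and destinations $d_i$, each indexed by the integers modulo $p$. Join every relay to every source and every destination by a link of unit capacity, and assume primary interference. Given a permutation $\sigma$, let a flow of rate $1/2$ go from each $a_i$ to $d_{\sigma(i)}$. In slot $2r$, send from $a_i$ to $b_{i+r}$ for all $i$. In slot $2r+1$, send from $b_{i+r}$ to $d_{\sigma(i)}$. This policy meets a deadline of $3$, although each link is active only once in $2p$ slots.

\begin{framed}
\begin{observation}\label{obs}
A schedule tailored to the flows can meet deadlines far shorter than the inter-scheduling time of every link.
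\end{observation}
\end{framed}

\section{General Feasibility}\label{sec:feas}

\subsection{Conditions on Activation Rates}

We begin with conditions that every supporting policy satisfies and that do not involve schedule order. A \emph{unit flow} $\psi$ from $s$ to $t$ is a probability distribution on simple $s$--$t$ paths, and $\psi_e$ is the probability that the path contains $e$. It is an \emph{$h$-hop} unit flow if these paths have at most $h$ links. Whenever a construction produces a walk, we erase its loops, which increases no length or load.

\begin{framed}
\begin{lemma}\label{lem:nec}
If a policy respects $\mu$ and supports $\F$, then there are $\tau_i$-hop unit flows $\psi^i$ from $s_i$ to $t_i$ with
\begin{equation}\label{eq:nec}
\sum_{i}\lambda_i\psi^i\le\mu\quad\text{and}\quad\psi^i\le\tau_i\mu,\ \ \forall\, f_i\in\F.
\end{equation}
\end{lemma}
\end{framed}

\begin{proof}
Let $A_e$ count the activations of $e$ in the first $T$ slots. The traffic of $f_i$ that arrives in the first $T-\tau_i$ slots is delivered in the first $T$ slots. Let $\psi^i$ be the distribution of its paths. An activation carries at most one unit, so $\sum_i\lambda_i(T-\tau_i)\psi^i_e\le A_e$. It also carries at most $\lambda_i\tau_i$ units of $f_i$, because no more are present in the network, as in~\cite[Corollary 2]{jm}. Hence $(T-\tau_i)\psi^i_e\le\tau_iA_e$. Divide by $T$, and pass to a subsequence along which the $\psi^i$ converge and $A/T$ tends to a limit that is at most $\mu$.
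\end{proof}

Our main result is that these conditions are nearly sufficient, and that one policy serves all the flow sets that satisfy them.

\begin{framed}
\begin{theorem}\label{th:main}
Consider a network of two-way links with capacities in $[1/\kappa,1]$ and inductive independence $\rho$. For every budget $\mu$ there is an oblivious policy that respects $\mu$ and supports $\F^{\alpha,\beta}$ for every $\F$ admitting unit flows as in Lemma~\ref{lem:nec}, where
\begin{equation}
\alpha=O(\kappa\rho\log^9n),\qquad\beta=O(\rho\log^{16}n).
\end{equation}
In particular, it is $(\alpha,\beta)$-universal for $\mu$. It has polynomial period and can be computed from the network and $\mu$ in expected polynomial time.
\end{theorem}
\end{framed}

The proof occupies Sections~\ref{sec:lines} and~\ref{sec:schedule}. Randomness affects only the time needed to find the policy, so its deadline guarantees are hard. Since~\eqref{eq:nec} is linear in $\mu$ and the $\psi^i$ together, we can also solve for the budget.

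\begin{framed}
\begin{corollary}\label{cor:lp}
Under the assumptions of Theorem~\ref{th:main}, consider the linear program
\[
(P):\ \text{find $\mu$ and $\tau_i$-hop unit flows $\psi^i$ satisfying \eqref{eq:budget}, \eqref{eq:nec}.}
\]
If $(P)$ is infeasible, then no policy supports $\F$. If it is feasible, then a cyclic policy that supports $\F^{\alpha,\beta}$ can be computed in expected polynomial time.
\end{corollary}
\end{framed}

\begin{proof}
Combine Lemma~\ref{lem:nec} and Theorem~\ref{th:main}. The program has polynomial size if $\psi^i$ is written as a flow through $\min\{\tau_i,n\}+1$ layered copies of $V$.
\end{proof}

For a flow on a single route, $(P)$ asks that the number of hops, and each mean inter-scheduling time $1/\mu_e$ on the route, be at most $\tau_i$. Thus rerouting and the factors $\alpha,\beta$ allow the sum over the route in the condition of~\cite{jm} to be replaced by a maximum.

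\subsection{Limits on Universality}

The following lower bounds hold even if only the link schedule is fixed in advance. Call a link schedule \emph{weakly $(\alpha,\beta)$-universal} for $\mu$ if it can be used to support $\F^{\alpha,\beta}$ whenever a policy respecting $\mu$ supports $\F$. The forwarding of traffic may depend on all of $\F$, and the schedule need not respect $\mu$.

\begin{framed}
\begin{theorem}\label{th:lower}
For each statement below, there are arbitrarily large unit-capacity networks, each with a budget, on which it holds for every weakly $(\alpha,\beta)$-universal schedule.
\begin{enumerate}
\item[(a)] Under primary interference, $\beta=\Omega(\log n)$ and $\alpha\log\beta=\Omega(\log n)$.
\item[(b)] Under primary interference, $\beta=\Omega(\sqrt n)$ if a flow must keep the route it has under the competing policy.
\item[(c)] If the conflict graph is unrestricted, $\beta=\Omega(n^{1/3})$.
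\end{enumerate}
\end{theorem}
\end{framed}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By part (a), a universal schedule with polylogarithmic $\beta$ has $\alpha=\Omega(\log n/\log\log n)$ in the worst case. For constant $\kappa$ and $\rho$, Theorem~\ref{th:main} therefore has the right form, apart from the exponents.

\section{Line Plans}\label{sec:lines}

A batch of traffic can cross a long path without waiting if the links of the path are activated in sequence, as in the ordered round-robin policy of~\cite{jm}. We cannot afford to do this for every route. We will do it for a limited set of paths, and let traffic transfer between them.

Throughout, $\ell=\lceil10\log_2n\rceil$ and all implied constants are absolute. By adding isolated nodes, we may assume that $n$ exceeds any given constant.

\subsection{Deadline Classes}

Let $D_{\max}$ be the least power of two that is at least $n^2$. The \emph{class} of $f_i$ is the least power of two $D\ge\tau_i$, or $D_{\max}$ if that is smaller. There are at most $\ell$ classes, and always $D<2\tau_i$. For the rest of this section, fix a class $D$ and let $x=D\mu$. Then
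\begin{equation}\label{eq:x}
x_e\ge n^{-2},\quad x(E)\le n^4,\quad x(N(e))\le2\rho D.
\end{equation}

Two distinct nodes are \emph{linked} if they are joined by a $D$-hop unit flow $\psi\le x$. A demand assigns a number $d_{st}\ge0$ to each unordered pair of nodes. It is \emph{admissible} if the pairs with $d_{st}>0$ have $D$-hop unit flows $\psi^{st}\le x$ such that $\sum d_{st}\psi^{st}\le x$.

Suppose that $\F$ satisfies~\eqref{eq:nec}, and let $d_{st}$ be $D$ times the total rate of the class-$D$ flows between $s$ and $t$. This demand is admissible, with $\psi^{st}$ equal to the average of their unit flows weighted by rate. When $\tau_i>D_{\max}$, we use here that $x\ge1$ and that a simple path has fewer than $n$ links.

The \emph{load} of a multiset of paths is the vector $q$ in which $q_e$ counts the paths containing $e$. For weighted paths, $q_e$ is their total weight. A \emph{chain} is a sequence of paths, each traversed from end to end in either direction, and each starting where the previous one stops.

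\begin{framed}
\begin{defn}\label{def:plan}
A \emph{line plan} is a multiset of paths, called \emph{lines}, together with a distribution over chains of lines joining each linked pair, such that:
\begin{enumerate}
\item lines have $O(\ell^2D)$ links, and chains have at most $\Lambda=O(\ell^7)$ lines;
\item the load satisfies $q(N(e))=O(\ell^8\rho D)$ for all $e$;
\item when any admissible demand is sent along these distributions, each line carries at most one unit in total.
\end{enumerate}
\end{defn}
\end{framed}

The difficulty is that $q$ is integral while $x_e$ may be far below $1$, as in Observation~\ref{obs}. A plan can then use only a small fraction of the links, yet it must serve every linked pair. The budget of such a link can only be met on average over many plans.

\subsection{Link Prices}

We control average loads through prices, using the multiplicative weights method~\cite{pst} as in~\cite{racke}. A \emph{price vector} is a vector $y$ with $y\cdot x=1$ and $y_e\ge1/(2n^4)$ for all $e$.

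\begin{framed}
\begin{lemma}\label{lem:avg}
Suppose a procedure returns, for any price vector $y$, a load $q\ge0$ with $y\cdot q\le\gamma$. Then $\ell n^6$ calls to it yield loads whose average is at most $6\gamma x$.
\end{lemma}
\end{framed}

\begin{proof}
Let $\omega=2\gamma n^6$, so that every returned load is at most $\omega x$. Before each call, let $Q$ be the sum of the earlier loads, let $u_e=\exp(Q_e/(\omega x_e))$, and use the prices
\[
y_e=\frac{u_e}{2x_e\,u(E)}+\frac1{2x(E)}.
\]
Since $\exp(a)\le1+2a$ on $[0,1]$, the call multiplies $u(E)$ by at most $1+4\gamma/\omega=1+2n^{-6}$. At the end $u(E)\le m\exp(2\ell)\le\exp(3\ell)$, so $Q\le3\ell\omega x=6\gamma\ell n^6x$.
\end{proof}

We will compare the prices of paths with the scales
\begin{equation}
r_j=2^j/(4n^4),\qquad 0\le j\le\ell.
\end{equation}
Every link costs more than $r_0$. The next lemma is the usual argument by disjoint balls, and limits how many expensive flows can start far from one another.

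\begin{framed}
\begin{lemma}\label{lem:balls}
Let $w>0$ be link lengths and let $r>0$. Consider $M$ unit flows whose paths have at most $h$ links and length greater than $r$. Suppose they are divided into groups, each summing to at most a vector $x'$. Suppose also that sources in different groups are distinct, and are joined by no path with at most $2h$ links and length at most $r$. Then $M\le2\,w\cdot x'/r$.
\end{lemma}
\end{framed}

\begin{proof}
View link $e$ as a segment of length $w_e$, and keep the initial portion of length $r/2$ of each path. Portions from different groups share no point, since otherwise their sources would be joined by a path with at most $2h$ links and length at most $r$. Each interior point of $e$ is therefore covered with total probability at most $x'_e$. Integrating over all points gives $Mr/2\le w\cdot x'$.
\end{proof}

\subsection{Connectivity}

We first provide connectivity and ignore capacity. This will be needed for more than the linked pairs. Let
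\begin{equation}
\hat x=12\ell x,\qquad\hat D=4\ell D,
\end{equation}
and call two distinct nodes \emph{near} if they are joined by a $\hat D$-hop unit flow $\psi\le\hat x$. Linked nodes are near.

\begin{framed}
\begin{lemma}\label{lem:conn}
For any price vector $y$, one can find a multiset $Z$ of paths with at most $5\hat D$ links each, such that any two near nodes are joined by a chain of at most $4\ell^2$ of them. Its load satisfies $y\cdot q=O(\ell^2)$ and $q(N(e))=O(\ell^3\rho D)$ for all $e$.
\end{lemma}
\end{framed}

\begin{proof}
See Appendix~\ref{app:conn}.
\end{proof}

The proof connects pairs one at a time through centers at increasing scales, and counts paths by a girth argument from the analysis of online Steiner forests~\cite{aab}. Links become exponentially more expensive as interference builds up around them, as in~\cite{aafpw}. The two ideas are compatible because centers that are far apart stay far apart when prices rise.

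\subsection{Fractional Lines}

Next we provide capacity, for the moment with paths of fractional weight. This is a form of low-step emulator~\cite{emul} with one further property, on which our rounding depends. The ends of each path must be joined by a short sequence of near pairs. We may therefore pool the traffic of two nodes only if they are close in this sense, however cheap the path between them is. The following lemma shows that this restriction costs little.

Given a price vector $y$, let $\dist(s,t)$ be the least price of an $s$--$t$ path with at most $D$ links. Let $J_j$ be the graph on $V$ in which two nodes are adjacent if they are near and are also joined by a path with at most $2D$ links and price at most $r_j$. For $C\subseteq V$, let $\dem_j(C)$ be the maximum, over admissible demands, of the total demand of the pairs that have an end in $C$ and $\dist(s,t)>r_j$.

\begin{framed}
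\begin{lemma}\label{lem:crowd}
If the sets $C_1,C_2,\dots$ are disjoint and no edge of $J_j$ joins two of them, then $\sum_a\dem_j(C_a)\le4\ell/r_j$.
\end{lemma}
\end{framed}

\begin{proof}
See Appendix~\ref{app:crowd}.
\end{proof}

Each set in the lemma attains its maximum with a different demand, so their flows might all use the same links. The proof shows that heavy sharing would make two nodes in different sets adjacent in $J_j$. As a result, we can reserve capacity for each set separately.

\begin{framed}
\begin{lemma}\label{lem:frac}
One can find a family $H$ of paths $P$ with weights $h_P>0$ and load $O(\ell^6)x$, and for each linked pair a distribution over chains of $O(\ell)$ of these paths, such that:
\begin{enumerate}
\item each path has $O(\ell^2D)$ links, and its ends are joined by a sequence of $O(\ell^2)$ near pairs;
\item when any admissible demand is sent along these distributions, each $P$ carries at most $h_P$.
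\end{enumerate}
\end{lemma}
\end{framed}

\begin{proof}
See Appendix~\ref{app:frac}.
\end{proof}

\subsection{Rounding}

Lemma~\ref{lem:frac} replaces all admissible demands by a single one, which asks for $h_P$ units between the ends of each $P\in H$. We use $Z$ to gather these ends into groups of weight about $\ell$, sample paths of $H$ in proportion to their weights, and route over the sample. A similar use of sampled routes appears in energy-efficient network design~\cite{halluc}. Here we must also bound the number of transfers.

\begin{framed}
\begin{theorem}\label{th:plan}
For any price vector $y$, one can find a line plan whose load satisfies $y\cdot q=O(\ell^8)$. Consequently, one can find $\ell n^6$ line plans whose average load is at most $O(\ell^8)D\mu$.
\end{theorem}
\end{framed}

\begin{proof}
See Appendix~\ref{app:plan} for the first statement. The second follows from Lemma~\ref{lem:avg}.
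\end{proof}

\section{Schedule Construction}\label{sec:schedule}

We now prove Theorem~\ref{th:main}. We use the following form of the Chernoff bound, here and in the Appendix. If $X$ is a sum of independent variables with values in $[0,1]$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\ge R]\le2^{-R}\quad\text{whenever }R\ge6\,\mathbb{E}X.
\end{equation}

\subsection{Link Activations}

Fix a line plan of class $D$. A \emph{pass} is a schedule that makes two \emph{runs} along every line, one in each direction. A run activates the links of its line in order, and no two runs share an activation. Each run can thus move $1/\kappa$ units from one end of its line to the other.

We build a pass using the random delays of~\cite{lmr}. Let $S=\ell^7\rho D$. Each run starts at an independent uniform step in $\{1,\dots,S\}$ and crosses one link per step, so all runs finish within $2S$ steps. For a fixed link $e$ and a fixed step, the number of runs on $N(e)$ is a sum of independent indicators with mean at most $2q(N(e))/S=O(\ell)$. There are at most $n^7$ choices of link and step. By~\eqref{eq:chernoff}, with probability at least $1/2$ all of these numbers are at most $K\ell$, where $K$ is a sufficiently large integer constant. We repeat the experiment until this holds.

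Give each step $K\ell$ slots. Take the transmissions of a step in the order of their links, and put each in a slot that contains no transmission on the same or a conflicting link. When a transmission on $e$ is placed, all those that can block it lie on $N(e)$, so a slot is available. The pass is therefore conflict-free, and has $2K\ell^8\rho D$ slots.

An \emph{epoch} consists of $2\Lambda$ consecutive passes of one plan. The schedule of class $D$ devotes one epoch to each of the $\ell n^6$ plans of Theorem~\ref{th:plan}, and then repeats. We interleave the classes by giving each of them one slot in every $\ell$. In real time, a pass of class $D$ then lasts $\alpha_0D$ slots, where
\begin{equation}
\alpha_0=2K\rho\ell^9.
\end{equation}
The period is $2\Lambda\alpha_0D_{\max}\ell n^6$, which is polynomial in $n$.

A pass activates link $e$ exactly $2q_e$ times. By Theorem~\ref{th:plan}, each class activates $e$ with frequency $O(\ell^8)\mu_e/\alpha_0$. The total over all classes is $O(\mu_e/K)$, so the schedule respects $\mu$ when $K$ is large enough.

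\subsection{Forwarding}

Set $\alpha=2\kappa\alpha_0$ and $\beta=8\Lambda\alpha_0$. Let $\F$ satisfy~\eqref{eq:nec}, and let $f_i$ have class $D$. At rate $\lambda_i/\alpha$, it generates $\Lambda D\lambda_i/\kappa$ units during an epoch of its class. We hold this traffic until the next epoch and divide it into $\Lambda$ equal batches. Each batch is split among chains according to the distribution that the plan of that epoch gives to the linked pair $\{s_i,t_i\}$. Batch $a$ travels along the $j$th line of its chain during pass $a+j-1$. This rule is oblivious.

Taken over all flows of the class, the batches with a given index form $1/\kappa$ times an admissible demand. In any one pass, batches with different indices are at different positions $j$ of their chains. The traffic on a line during that pass is thus at most what the batches of one index place on it over all positions. By Definition~\ref{def:plan}, this is at most $1/\kappa$, so the runs can carry it.

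All traffic is delivered by the end of the epoch after the one in which it arrives. Its delay is at most $4\Lambda\alpha_0D\le\beta\tau_i$. Since $\alpha=O(\kappa\rho\ell^9)$ and $\beta=O(\rho\ell^{16})$, this gives the guarantees in Theorem~\ref{th:main}.

It remains to check the running time. Whether two nodes are linked or near is decided by a linear program on layered copies of $V$. The same is true of $\dem_j(C)$, since admissibility is linear in $d_{st}$ and $g^{st}=d_{st}\psi^{st}$, with constraints $g^{st}\le d_{st}x$ and $\sum g^{st}\le x$. The other steps are greedy procedures and shortest path computations with a bound on the number of links. Exponential weights may be rounded up to powers of two, which changes only constants. Each random experiment succeeds with probability at least $1/2$, and its success can be checked in polynomial time. This completes the proof of Theorem~\ref{th:main}.\hfill$\square$

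\section{Conclusion}

For networks with two-way links of comparable capacity and bounded inductive independence, we showed that activation rates determine the achievable flow rates and deadlines up to polylogarithmic factors, provided the policy may choose and split routes. One cyclic schedule and one routing rule attain this for all sets of flows, and the feasible region is approximated by a linear program. The best exponents remain unknown. Other open questions are whether the dependence on $\kappa$ can be removed from the universality guarantee, and whether the schedule can be computed from local information.

\appendix

\subsection{Spanners and Covers}

We use two standard constructions. Say that a graph \emph{spans} two vertices if it joins them by a path with fewer than $2\ell$ edges. Scan the edges of a multigraph on $p\le2^\ell$ vertices, and keep an edge only if the edges kept so far do not span its ends. The result is the greedy \emph{spanner}~\cite{spanner}, and it spans the ends of every scanned edge. It has no cycle of length at most $2\ell$, so by the Moore bound it has at most $p^{1+1/\ell}+p\le3p$ edges.

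The second construction is the sparse cover of Awerbuch and Peleg~\cite{ap}. For a graph on $V$ and an integer $R\ge1$, an \emph{$R$-cover} consists of at most $\ell$ families of vertex sets, called clusters, with three properties. The clusters of a family are disjoint, and no edge joins two of them. Each cluster has a center, from which all its vertices can be reached by $O(\ell R)$ edges inside the cluster. Every ball of radius $R$ lies in some cluster.

To obtain one, build each family from a fresh copy of the graph. Call a vertex \emph{waiting} if its original ball of radius $R$ lies in no cluster yet and has lost no vertex in the current copy. Pick a waiting vertex, and let $B(a)$ be its ball of radius $a$ in the current copy. For some $a\le\ell(2R+1)$, the ball $B(a+2R+1)$ has at most twice as many waiting vertices as $B(a)$. Output the cluster $B(a+R)$, delete $B(a+R+1)$, and repeat until no vertex is waiting. Each step covers the balls of the waiting vertices in $B(a)$, and only vertices in $B(a+2R+1)$ stop waiting. Hence each family covers at least half of the balls that were not yet covered.

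\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\emph{Part (a).} We adapt the counting argument of~\cite{orn}. Use the example of Section~\ref{sec:policy}, with $n=3p$ and $\mu_e=1/(2p)$. For every permutation $\sigma$, the schedule must support flows of rate $1/(2\alpha)$ and deadline $L=3\beta$.

At most one link at a node is active in a slot. A timed route from a given source and arrival slot is therefore determined by the set of slots in which it moves. Within $L$ slots, such routes reach at most $2^L$ nodes, and those with at most $h$ hops reach at most $(L+1)^h$ nodes. Every destination must be reachable, so $2^L\ge p$ and $\beta=\Omega(\log n)$.

Let $h=\lfloor6\alpha\rfloor$, and suppose that $(L+1)^h\le p/2$. Fix $T$. By averaging over permutations, there is a $\sigma$ for which at least half of the traffic arriving in the first $T$ slots needs more than $h$ hops. At most $3p/2$ links are active in a slot, so
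\[
\frac{pT}{4\alpha}(h+1)\le\frac{3p}{2}(T+L).
\]
Letting $T\to\infty$ gives $h+1\le6\alpha$, which is false. Hence $(3\beta+1)^{6\alpha}>p/2$, as required.

\emph{Part (b).} Take nodes $u_0,\dots,u_k$, and join each consecutive pair by $k$ disjoint paths of two links. Then $n=k^2+k+1$. Let $\mu_e=1/(2k)$. For any route from $u_0$ to $u_k$, the schedule that cycles through its $2k$ links in order respects $\mu$, and supports a flow of rate $1/(2k)$ and deadline $4k$.

Given any link schedule, we choose a route one stage at a time. Consider the earliest time at which the first traffic can reach $u_j$ along the part already chosen. One of the $k$ links from $u_j$ toward $u_{j+1}$ is idle in the next $k-1$ slots, and we choose it. The resulting delay is at least $k^2$, so $\beta\ge k/4$.

\emph{Part (c).} Take $k^2$ disjoint paths of $k$ links each, so $n=k^2(k+1)$. Color the links of each path by an independent random permutation of $k$ colors, and let two links conflict if their colors differ. Cycling through the colors shows that $\mu_e=1/k$ is a budget. A solitary flow of rate $1/k$ along any one path can be given deadline $2k$ within this budget.

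Let $L=\lfloor k^2/6\rfloor$. A schedule activates at most one color per slot. If it can serve each path with deadline $L$, then some sequence of $L$ colors contains all $k^2$ permutations as subsequences. The number of permutations that a sequence contains is at most the product of its color counts, and hence at most $(L/k)^k$. Since $k!\ge(k/3)^k$, a fixed sequence contains a random permutation with probability at most $2^{-k}$. The probability that some sequence contains all of them is at most $k^L2^{-k^3}<1$. For some coloring, therefore, every weakly universal schedule has $2k\beta>L$.

\subsection{Proof of Lemma~\ref{lem:conn}}\label{app:conn}

Let $q$ be the load of the paths chosen so far. With $B=2\rho D$ and $\eta=1/(2592\ell^2)$, define
\begin{gather*}
u_e=\frac1m\exp\Big(\frac{\eta\,q(N(e))}{B}\Big),\qquad\Phi=u(E),\\
w_{e'}=y_{e'}+\frac1B\sum_{e:\,e'\in N(e)}u_e.
\end{gather*}
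Initially $\Phi=1$. The lengths $w$ never decrease, and~\eqref{eq:x} gives $w\cdot x\le1+\Phi$. We will show by induction that $\Phi\le2$, and hence that $w\cdot\hat x\le36\ell$.

For each scale $j$, we maintain a set of centers $A_j$ and a graph $Z_j$ on $A_j\cup A_{j+1}$, whose edges are chosen paths. All are empty at first. We process the near pairs one at a time, and update $w$ only between pairs.

For a near pair $\{s,t\}$, let $\delta$ be the least length of an $s$--$t$ path with at most $\hat D$ links. Averaging over the unit flow of the pair shows that $r_0<\delta\le w\cdot\hat x\le36\ell$. Thus $r_k<\delta\le2r_k$ for some $k<\ell$. For each $j\le k$, and for $v=s$ and then $v=t$, let $c_j(v)$ be a center in $A_j$ that is joined to $v$ by a path with at most $2\hat D$ links and length at most $r_j$. If there is none, add $v$ to $A_j$ and let $c_j(v)=v$. Every link is longer than $r_0$, so $c_0(v)=v$. Consider the sequence
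\begin{equation}\label{eq:seq}
s=c_0(s),\dots,c_k(s),\ c_k(t),\dots,c_0(t)=t.
\end{equation}
Give scale $j$ to the consecutive terms $c_j(v),c_{j+1}(v)$, and scale $k$ to the two middle terms. Consecutive terms of scale $j$ are joined by a path with at most $5\hat D$ links and length at most $4r_j$. We add this path to $Z_j$, unless $Z_j$ already spans its ends. After this, $s$ and $t$ are joined by a chain of at most $2\ell\cdot2\ell$ paths in $Z=\bigcup_jZ_j$.

Call the length of a path at the time it is chosen its cost. We bound the total cost so far, including that of the current pair. When a node entered $A_j$, it was the source of a $\hat D$-hop unit flow $\psi\le\hat x$ whose paths were all longer than $r_j$. It was also joined to no earlier center of $A_j$ by a path with at most $2\hat D$ links and length at most $r_j$. Both facts still hold for the current $w$. Lemma~\ref{lem:balls}, with one flow in each group, gives $|A_j|\le72\ell/r_j$.

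The graph $Z_j$ is a greedy spanner, so it has at most $3(|A_j|+|A_{j+1}|)\le324\ell/r_j$ edges. Each cost at most $4r_j$. Summing over $j<\ell$, the total cost is at most $1296\ell^2$.

One pair adds at most $2\ell$ paths with at most $20\ell D$ links each. It therefore raises the exponent in each $u_e$ by at most $20\eta\ell^2\le1$. By the inequality $\exp(a)\le1+2a$ on $[0,1]$, it raises $\Phi$ by at most $2\eta$ times the cost of its paths. Hence $\Phi\le1+2\eta\cdot1296\ell^2=2$ after the current pair, which completes the induction.

At the end $u_e\le2$, so $q(N(e))\le B\ln(2m)/\eta=O(\ell^3\rho D)$. Since $y\le w$ throughout, $y\cdot q$ is at most the total cost.

\subsection{Proof of Lemma~\ref{lem:crowd}}\label{app:crowd}

Write $r=r_j$, and discard the sets with $\dem_j(C_a)=0$. One unit of demand on a single linked pair is admissible, so each remaining set has $\dem_j(C_a)\ge1$.

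For each $a$, take a demand that attains $\dem_j(C_a)$. Among the pairs counted in this value, draw $\lceil\dem_j(C_a)\rceil$ pairs independently, with probabilities proportional to their demands. Orient their unit flows to start in $C_a$. Each is at most $x$, and their expected sum is at most $2x$. By~\eqref{eq:chernoff} and a union bound over links, there is an outcome in which the sum is at most $\ell x$. Fix such an outcome, and call these flows group $a$. All their paths have price greater than $r$. It suffices to show that the total number $M$ of flows in all groups is at most $4\ell/r$.

Let $\mathcal P$ be the set of paths that join sources of different groups, have at most $2D$ links, and have price at most $r$. The ends of such a path are not adjacent in $J_j$, so they are not near. We claim that any weighting of $\mathcal P$ with load at most $\hat x$ has total weight at most $3M$.

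Suppose not, and regard the weighted paths as edges of a multigraph on the sources, of which there are at most $\min\{M,n\}$. We remove spanners repeatedly, as is done for fault tolerance in~\cite{clpr}. In round $i$, take a spanner of the edges of positive weight, and subtract the same amount $\delta_i$ from each of its edges. Choose $\delta_i$ as large as possible, subject to all weights staying nonnegative and $\sum_i\delta_i\le1$. The total weight removed is at most $3M$. Therefore the process reaches $\sum_i\delta_i=1$ after finitely many rounds, and some edge $P$ still has positive weight.

Every one of these spanners spans the ends of $P$. Send $\delta_i$ units between those ends along a path of fewer than $2\ell$ edges in the $i$th spanner. No edge carries more than its original weight. In $G$, this is a unit flow that is at most $\hat x$ and has at most $2\ell\cdot2D=\hat D$ hops. The ends of $P$ are thus near, a contradiction. This proves the claim.

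By linear programming duality, there is a vector $z\ge0$ with $z\cdot\hat x\le3M$ and $z(P)\ge1$ for all $P\in\mathcal P$. Let $w=y/r+z$. The paths of our $M$ flows have $w$-length greater than $1$. So does any path with at most $2D$ links between sources of different groups, because it either has price greater than $r$ or belongs to $\mathcal P$. Lemma~\ref{lem:balls}, with $x'=\ell x=\hat x/12$, gives
\[
M\le2\,w\cdot(\ell x)\le\frac{2\ell}{r}+\frac M2,
\]
so $M\le4\ell/r$.

\subsection{Proof of Lemma~\ref{lem:frac}}\label{app:frac}

Fix a price vector $y$. We first build a weighted family that has the two listed properties, with a single chain for each linked pair, and whose load has price $O(\ell^6)$.

For each $j\le\ell$, take a $1$-cover of $J_j$, and say that its clusters have level $j$. Assign each node $v$ to one cluster of level $j$ that contains it, and let $c_j(v)$ be the center of that cluster. The distance from $v$ to $c_j(v)$ in $J_j$ is at most some $R=O(\ell)$. The graph $J_0$ has no edges, so $c_0(v)=v$. Note also that $J_j\subseteq J_{j+1}$.

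For each $j<\ell$, take in addition a $(2R+1)$-cover of $J_{j+1}$. If a cluster of this cover contains $v$, call its center a \emph{$j$-hub} of $v$. A node has at most $\ell$ such hubs, each at distance $O(\ell^2)$ from it in $J_{j+1}$. Two nodes within distance $2R+1$ in $J_{j+1}$ have a $j$-hub in common.

For each $j<\ell$, each cluster $C$ of level $i\in\{j,j+1\}$, and each $j$-hub of the center of $C$, create a path of weight $2\dem_i(C)$ from the center to the hub. We obtain it from a shortest path in $J_{j+1}$ by expanding each edge into a path of $G$. It has $O(\ell^2D)$ links and price $O(\ell^2r_j)$, and its ends are joined by a sequence of $O(\ell^2)$ near pairs. We omit paths that have no links or zero weight.

Applying Lemma~\ref{lem:crowd} to each of the at most $\ell$ families of a cover, the values $\dem_i(C)$ at level $i$ sum to at most $4\ell^2/r_i$. The total weighted price of the paths created for a given $j$ is thus
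\[
\ell\cdot O(\ell^2r_j)\cdot O(\ell^2/r_j)=O(\ell^5).
\]
The sum over $j$ is $O(\ell^6)$.

A linked pair has $r_0<\dist(s,t)\le y\cdot x=1$, so $r_k<\dist(s,t)\le r_{k+1}$ for some $k<\ell$. In particular, $s$ and $t$ are adjacent in $J_{k+1}$. Form the sequence~\eqref{eq:seq} with the present centers, and assign scales as before. Consecutive terms of scale $j$ are within distance $2R+1$ in $J_{j+1}$. We connect them through a common $j$-hub, using the paths created for their two clusters. This gives a chain of at most $4\ell$ paths.

The chain uses a path created for a cluster $C$ of level $i$ at most twice, once on behalf of $s$ and once on behalf of $t$. It does so only if $C$ contains $s$ or $t$ and $i\le k$, in which case $\dist(s,t)>r_i$. Any admissible demand therefore sends at most $2\dem_i(C)$ along the path, which is its weight.

Finally, apply Lemma~\ref{lem:avg} to this construction. Let $H$ be the disjoint union of the resulting $\ell n^6$ families, with all weights divided by $\ell n^6$. Give each linked pair the uniform distribution on its $\ell n^6$ chains. Both properties are preserved, and the load is $O(\ell^6)x$.

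\subsection{Proof of Theorem~\ref{th:plan}}\label{app:plan}

Take $Z$ from Lemma~\ref{lem:conn} and $H$ from Lemma~\ref{lem:frac}. Regard $Z$ as a graph on $V$, with an edge between the ends of each of its paths. The ends of each $P\in H$ are within distance $R=O(\ell^4)$ in this graph. Take an $R$-cover of $Z$, and a breadth-first tree from the center of each cluster. The trees have diameter $O(\ell^5)$, and each edge of $Z$ lies in at most $\ell$ of them. Assign each $P\in H$ to a tree that contains both of its ends.

We will route $h_P$ units between the ends of each $P$, along chains made of tree edges and sampled paths of $H$. The routing proceeds in rounds, with all trees treated in parallel. Let $\theta=128\ell$, and consider a tree whose paths have total unrouted weight $W$. If $W\le\theta$, we route this weight inside the tree, and the tree is finished. Otherwise we route at least half of it, as follows. The total weight of $H$ is $O(\ell^6)x(E)\le n^5$, so there are at most $\ell$ rounds.

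\emph{Grouping.} Take a tour of the tree that traverses each edge twice. List the ends of the paths by the time at which the tour first visits them, giving each end the unrouted weight of its path. Cut this list, of total weight $2W$, into $p=\lceil W/\theta\rceil$ consecutive groups of weight at most $2\theta$ each. Where a cut falls inside an end, split the path into parallel copies, so that each end of each copy lies in one group.

The nodes of a group are connected by the stretch of the tour from its first node to its last. These stretches do not overlap, so a tree edge belongs to at most two of them. The tree path between two nodes of a group uses only edges of its stretch. Let $Q$ be the weighted multigraph on the $p$ groups that has one edge for each copy, with loops allowed.

\emph{Sampling.} Draw $M=\lceil W\rceil$ edges of $Q$ independently, with probabilities proportional to their weights. Note that $p\theta/2\le M\le2W$. The expected number of samples that touch a given group is at most $4\theta$. By~\eqref{eq:chernoff}, this number is $O(\ell)$, except with probability $2^{-\ell}$.

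We also need the sample to be representative. The argument is the Occam bound from learning theory~\cite{occam}. There are at most $p^{6p}\le2^{6p\ell}$ simple graphs on the groups with at most $3p$ edges. Suppose one of them spans the ends of less than half of $Q$, by weight. By Hoeffding's inequality, it spans the ends of at least $3M/4$ samples with probability at most $\exp(-M/8)\le\exp(-8p\ell)$. Except with probability $2^{-\ell}$, the following therefore holds.
\begin{itemize}
\item[$(*)$] Every simple graph on the groups that has at most $3p$ edges, and spans the ends of at least $3M/4$ samples, spans the ends of at least half of $Q$ by weight.
\end{itemize}

\emph{Routing.} Give each sample capacity $8\ell$. Suppose an edge of $Q$ has unrouted weight, and its ends are joined by a simple path, possibly empty, of fewer than $2\ell$ unsaturated samples. Send its weight along that path until the weight is exhausted or a sample is saturated. Repeat for as long as possible.

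The samples carry at most $2\ell W$ in total, so at most $M/4$ of them end up saturated. A spanner of the unsaturated samples has at most $3p$ edges and spans the ends of at least $3M/4$ samples. By $(*)$, it spans the ends of at least half of $Q$ by weight. All of this weight has been routed, since otherwise the procedure would have continued.

To turn a path of samples into a chain in $G$, insert a tree path inside each group that it visits, including the first and the last. The chain has $O(\ell^6)$ members. A group has weight at most $2\theta$ and touches $O(\ell)$ samples of capacity $8\ell$, so $O(\ell^2)$ units move inside it. Each tree edge thus carries $O(\ell^2)$ units in this round.

\emph{Load of a round.} Over all trees, the samples of one round have expected load at most twice the load of $H$, which is $O(\ell^6)x$. By Markov's inequality, their total price is $O(\ell^6)$ with probability at least $3/4$. Their expected load on a set $N(e)$ is $O(\ell^6\rho D)$, and each sample contributes $O(\ell^2D)$ to it. By~\eqref{eq:chernoff}, their load on $N(e)$ is $O(\ell^6\rho D)$, except with probability $2^{-\ell}$.

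There are $O(n^5)$ groups, trees, and links in all, and $2^{-\ell}\le n^{-10}$. With probability at least $1/2$, then, all the bounds above hold and each unfinished tree routes at least half of its weight. We repeat the round until this happens.

\emph{The plan.} After all rounds, each sample carries $O(\ell)$ units. Each path of $Z$ carries $O(\ell^4)$ units, since it serves at most $\ell$ trees for at most $\ell$ rounds. As lines, take $O(\ell)$ copies of each sample and $O(\ell^4)$ copies of each path of $Z$, and split traffic equally among the copies, so that each carries at most one unit. Every line has $O(\ell^2D)$ links. Using Lemma~\ref{lem:conn} for the load of $Z$, the lines satisfy
\begin{align*}
y\cdot q&=O(\ell^2\cdot\ell^6+\ell^4\cdot\ell^2)=O(\ell^8),\\
q(N(e))&=O(\ell^2\cdot\ell^6+\ell^4\cdot\ell^3)\,\rho D=O(\ell^8\rho D).
\end{align*}

Dividing the routing of each $P\in H$ by $h_P$ gives a distribution over chains of lines between its ends. For a linked pair, draw a chain of paths from Lemma~\ref{lem:frac}, and replace each path by a chain of lines drawn from its distribution. The result has $O(\ell^7)$ lines. An admissible demand sends at most $h_P$ along each $P$, and hence at most one unit along each line. This is the required line plan.

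\end{document}
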